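# The Price of Adaptive Regret under Arbitrary Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2022) proved that in smoothed online convex optimization (SOCO), a guarantee on every interval costs only a $\sqrt{\log T}$ factor, provided that the switching cost is the distance moved. We determine how far this extends. Let the switching cost be any nondecreasing function of the distance, and let $R(n)$ be the minimax regret over $n$ rounds. Among algorithms with optimal regret over $T$ rounds, the best regret on intervals of length $\tau$ is
$$\Big(\sum_{j\ge0:\ 2^j\tau\le T}2^{-j}R(2^j\tau)^2\Big)^{1/2}$$
up to universal constants, whenever this quantity is sublinear. Thus the distance is a borderline case. For its powers above one, the switching term needs no logarithm. For powers below one, the price is polynomial: a fixed fee per switch forces regret $T^{1/6}\sqrt\tau$. Serving all lengths at once costs a further $\sqrt{\log\log T}$ factor in the worst case, and nothing further for convex costs. The lower bounds come from an adversary that runs the discounted update of Discounted-Normal-Predictor against the learner.

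## 1 Introduction

In round $t$ of SOCO, the learner picks $\mathbf w_t$ from a convex set $\mathcal W$, and then an adversary picks a convex loss $f_t$. The learner pays the hitting cost $f_t(\mathbf w_t)$ and a switching cost $c(\|\mathbf w_{t+1}-\mathbf w_t\|)$. Its dynamic regret on an interval $I=[r,s]$ is
$$\sum_{t\in I}\Big(f_t(\mathbf w_t)+c(\|\mathbf w_{t+1}-\mathbf w_t\|)-f_t(\mathbf u_t)\Big),\tag{1}$$
where the comparators $\mathbf u_t\in\mathcal W$ have path-length $\sum_{t=r}^{s-1}\|\mathbf u_{t+1}-\mathbf u_t\|$. We write $\mathrm{Reg}(I)$ for the maximum of (1) over fixed comparators. The *static regret* is $\mathrm{Reg}([1,T])$, and the *adaptive regret* is
$$\mathrm{AReg}(\tau)=\max_{I\subseteq[1,T],\ |I|\le\tau}\mathrm{Reg}(I).$$

For $c(\delta)=\lambda\delta$, Zhang et al. (2022) chain copies of online gradient descent (OGD) through Discounted-Normal-Predictor and obtain $\mathrm{AReg}(\tau)=O(\sqrt{(1+\lambda)\tau\log T})$ for all $\tau$. Their method is *strongly adaptive*: on every interval it is within a logarithmic factor of the minimax regret for that length.

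Other switching costs are also common, such as the squared distance in control and a fixed fee for reconfiguring a server. The choice matters, because the predictor looks for changes by giving a tiny weight to a fast expert. Under a linear cost, adjusting that weight is as cheap as the weight is small. Under a convex cost it is cheaper, and under a concave cost it is far more expensive.

We quantify this effect for every nondecreasing $c$. The answer depends only on the static rates $R(n)$, through
$$S(n,N)=\Big(\sum_{j=0}^{\lfloor\log_2(N/n)\rfloor}2^{-j}R(2^jn)^2\Big)^{1/2},\qquad 0<n\le N.\tag{2}$$
The table evaluates it for $c(\delta)=\lambda\delta^p$, up to constants depending on $p$. The case $p=0$ is a fee $\lambda$ for each nonzero move.

| Exponent | Static regret $R(T)$ | Adaptive regret $S(\tau,T)$ |
|---|---|---|
| $p>1$ | $\sqrt T+(\lambda T)^{\frac1{p+1}}$ | $\sqrt{\tau\log(2T/\tau)}+(\lambda\tau)^{\frac1{p+1}}$ |
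| $p=1$ | $\sqrt{(1+\lambda)T}$ | $\sqrt{(1+\lambda)\tau\log(2T/\tau)}$ |
| $0\le p<1$ | $\sqrt T+(\lambda T^{2-p})^{\frac1{3-p}}$ | $\sqrt{\tau\log(2T/\tau)}+\lambda^{\frac1{3-p}}T^{\frac{1-p}{6-2p}}\sqrt\tau$ |

Our contributions are as follows.

1. For every $c$ and every domain, static regret $O(R(T))$ forces adaptive regret $\Omega(\min\{\tau,S(\tau,T)\})$. In particular, strong adaptivity is impossible for all $p<1$.
2. A deterministic algorithm matches this bound in every dimension, for any given $\tau$. If $c$ is convex, it matches the bound for all $\tau$ at once. Otherwise it does so up to a factor $\sqrt{\log\log T}$.
3. That factor is necessary for deterministic algorithms. With a unit fee per switch and static regret $O(T^{2/3})$, the best guarantee of the form $\alpha\sqrt\tau$ for all $\tau$ has $\alpha=\Theta(T^{1/6}\sqrt{\log\log T})$.
4. Not knowing the path-length $P$ also has a polynomial price. With a unit fee, a deterministic algorithm can attain $T^{2/3}P^{1/3}$ when $P$ is known, but optimal static regret forces $T^{2/3}P^{1/2}$.

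## 2 Related Work

### 2.1 Online Convex Optimization (OCO)

Zinkevich (2003) analyzed the static and dynamic regret of OGD. Adaptive regret is due to Hazan and Seshadhri (2007). Daniely et al. (2015) defined strong adaptivity, achieved it with full information, and ruled it out with bandit feedback. Jun et al. (2017) obtained the rate $O(\sqrt{\tau\log T})$. Our impossibility result holds with full information and is caused by the switching cost alone.

### 2.2 Smoothed Online Convex Optimization (SOCO)

For linear costs, interval guarantees were proved by Zhang, Cutkosky and Paschalidis (2022) and Zhang et al. (2022). Jacobsen et al. (2026) extended them to time-varying coefficients, and Li and Zhang (2026) sharpened them for strongly convex losses. The latter also identify an obstacle to lower bounds: forcing a learner to move proves little, since its hitting regret may become negative. Our adversary therefore controls both costs together. Zhao et al. (2020) study powers of the distance for dynamic regret with a known path-length budget.

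Chen et al. (2020) show that $K$ switches give minimax regret $\Theta(T/\sqrt K)$ against an adaptive adversary, which corresponds to the rate $T^{2/3}$ for a fixed fee. Their one-dimensional adversary compares the action with a threshold proportional to the cumulative gradient. We borrow this device, and make the threshold nonlinear, discounted and multi-scale.

The closest work on fixed fees is by Mhaisen and Iosifidis (2026). For smooth losses they obtain expected adaptive regret $\tilde O(\sqrt\tau)$ and dynamic regret $\tilde O(T^{2/3}(1+P)^{1/3})$ without knowing $P$, with dimension-dependent constants. They use lazy random sampling, which presupposes that the losses do not react to the sampled actions. Our results show that no deterministic algorithm attains either bound, even in one dimension.

### 2.3 Discounted-Normal-Predictor

Kapralov and Panigrahy (2010) predict bits through a nonlinear function of their discounted sum. This trades regret to one expert against regret to another, a question raised by Even-Dar et al. (2008). Daniely and Mansour (2019) add a projection and handle switching costs.

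Our algorithm keeps the sequential combination used in those works and by Zhang et al. (2022). It replaces discounting by the constant drift of the CUSUM test (Page, 1954). The drift creates a negative regret term that pays for other costs, a technique familiar from Agarwal et al. (2017). We also use the known fact that interval bounds imply discounted bounds (see Yang et al., 2026).

## 3 Main Results

We define the rates, present the lower bounds, and then give the matching algorithm. Throughout, $C$ denotes a universal constant and $\log$ is the natural logarithm.

### 3.1 The Effective Trade-off Parameter

**Assumption 1** The domain $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter $1$.

**Assumption 2** The losses are convex, with subgradients of norm at most $1$.

**Assumption 3** The cost $c:[0,\infty)\to[0,\infty)$ is nondecreasing, and $c(0)=0$.

A diameter $D$ and a gradient bound $G$ reduce to this case by using the cost $c(D\delta)/(GD)$. For $z>0$, define
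$$\Lambda(z)=\inf_{0<\delta\le z}\frac{z+c(\delta)}{\delta},\qquad V(z)=\frac z{\Lambda(z)}.\tag{3}$$
Informally, $V(z)$ is the speed at which one can follow a moving point while spending $z$ per round on tracking error and switching. For $c(\delta)=\lambda\delta$, we have $\Lambda\equiv1+\lambda$.

Let $\varepsilon(n)$ be the solution of $n\varepsilon V(\varepsilon)=1$, and set
$$R(n)=n\varepsilon(n)=\frac1{V(\varepsilon(n))}=\sqrt{n\Lambda(\varepsilon(n))}.$$
This is the function used in (2). Theorems 3 and 4 confirm that it is the minimax static rate.

**Lemma 1** (i) $V$ is positive, continuous and nondecreasing, and $V(z)\le z$. For $a\ge1$,
$$V(az)\le a^2V(z),\qquad \Lambda(z)/a\le\Lambda(az)\le a\Lambda(z).$$

(ii) $\varepsilon$ is well defined and decreasing, and $2^{1/3}\le\varepsilon(n)/\varepsilon(2n)\le2$.

(iii) For $0<n\le N$,
$$\frac{S(n,N)^2}{20n}\le\int_0^{\varepsilon(n)}\frac{ds}{V(\varepsilon(N)+s)}\le\frac{4S(n,N)^2}{n}.$$

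We use part (i) below without further mention.

### 3.2 Lower Bounds

Fix a diameter of $\mathcal W$. Let $\xi(\mathbf w)\in[-\frac12,\frac12]$ be the coordinate along it, measured from its midpoint. Write $\xi_t=\xi(\mathbf w_t)$ and $c_t=c(\|\mathbf w_{t+1}-\mathbf w_t\|)$.

Each of our adversaries computes a *target* $y_t\in\mathbb R$ from the past, and plays
$$f_t(\mathbf w)=-b_t\,\xi(\mathbf w),\qquad b_t=\begin{cases}+1,&y_t\ge\xi_t,\\-1,&y_t<\xi_t.\end{cases}\tag{4}$$
With $e_t=|y_t-\xi_t|$, the regret in round $t$ against a point with coordinate $u$ is
$$r_t(u)=b_tu-b_ty_t+e_t+c_t.\tag{5}$$
So the learner never earns more than the target does. If the target moves in the direction $b_t$, it runs away from the learner, who must either fall behind or pay to follow.

**Lemma 2** Let $z_r,\dots,z_s>0$. Suppose that for $r\le t<s$,
$$b_t(y_{t+1}-y_t)\ge2V(z_t),\qquad|z_{t+1}-z_t|\le V(z_t).$$
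Then
$$\sum_{t=r}^s\big(e_t+c_t+V(z_t)\big)\ge\frac14\sum_{t=r}^sz_t-\frac12z_s\Lambda(z_s).$$

Our first theorem has a parameter $N$ that measures how much static regret is allowed. The choice $N=T$ corresponds to optimal static regret.

**Theorem 1** Let $\tau\le N\le T$ with $\tau$ a positive integer, and let $a\ge1$ satisfy $a\varepsilon(N)\le1/128$. Suppose a possibly randomized algorithm guarantees
$$\mathbb E\,\mathrm{Reg}([1,T])\le a\varepsilon(N)T,\qquad\mathbb E\,\mathrm{AReg}(\tau)\le B$$
against every adversary that sees $\mathbf w_t$ before choosing $f_t$. Then
$$B\ge\frac1C\min\Big\{\tau,\ \frac{S(\tau,N)}{a^2}\Big\}.$$

**Remark:** Against a deterministic algorithm, the losses can be fixed in advance. If $c$ is convex, the bound also holds for randomized algorithms facing an oblivious adversary. Indeed, by Jensen's inequality, the deterministic algorithm that plays $\mathbb E\,\mathbf w_t$ inherits their expected regret on each interval.

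The next theorem shows that different interval lengths compete with each other.

**Theorem 2** There is a universal $\beta_0>0$ with the following property. Let $\varepsilon(T)\le\beta\le\beta_0$. If a deterministic algorithm guarantees $\mathrm{Reg}([1,T])\le\beta T$ and $\mathrm{Reg}(I)\le\alpha\sqrt{|I|}$ for every interval $I$, then
$$\alpha^2\ge\frac1C\,\Lambda(\beta)\log\log\frac1\beta.$$

The last lower bound concerns the whole horizon.

**Theorem 3** (i) If $\varepsilon(T)\le1/128$, every algorithm can be forced to have static regret at least $R(T)/32$.

(ii) Suppose a deterministic algorithm guarantees static regret at most $aR(T)$, where $a\ge1$. Let $P$ be an integer with
$$(16a)^3\le P\le\frac{T^2}{2048\,aR(T)^2}.$$
Then its dynamic regret on $[1,T]$ is at least $R(T)\sqrt{P/a}/200$ for some losses and some comparators of path-length at most $P$.

### 3.3 A Matching Algorithm

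Fix $N\le T$ with $\beta=\varepsilon(N)\le1/2$, and an integer $K\ge1$. Set $\omega\equiv1$ if $c$ is convex, and $\omega(y)=1+\log\min\{K,1/y\}$ otherwise. Define
$$L=\omega(0),\qquad H(\zeta)=\int_0^1\frac{\omega(y)\,dy}{V(\beta+\zeta y)}.$$
The function $H$ is continuous and nonincreasing. Since $\omega$ is nonincreasing, $\zeta H(\zeta)=\int_0^\zeta\omega(s/\zeta)\,ds/V(\beta+s)$ is nondecreasing.

The algorithm uses levels $\beta=\zeta_0<\zeta_1<\dots<\zeta_m\le1/2$ with $m\le K$, such that $H_i=H(\zeta_i)$ satisfies $H_i\le H_{i-1}/2$. This implies $\zeta_i\ge2\zeta_{i-1}$. By default, $K=\lceil\log_2T\rceil$, and $\zeta_i$ is the smallest $\zeta$ with $H(\zeta)\le H_{i-1}/2$, for as long as such a $\zeta\le1/2$ exists. Then $m\le K$, because $\beta\ge T^{-1/2}$.

Let $\kappa=2^{-15}$ and $\eta_i=\kappa/H_i$. For $i\ge1$ and $y\in[0,1]$, define
$$\nu_i(y)=\min\Big\{\eta_i,\ \ \kappa\min_{\max(\beta,\zeta_iy)\le Z\le\zeta_i}V(Z)\Big(\frac{\zeta_iy}Z+\frac Z{\zeta_i}+\frac1K\Big)\Big\}.\tag{6}$$
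This function is positive, continuous and nondecreasing. The factor in parentheses is the share of the affordable speed $V(Z)$ given to level $i$.

Let $U_i=\int_0^1dy/\nu_i(y)$. The confidence function $g_i:[0,U_i]\to[0,1]$ is the inverse of $y\mapsto\int_0^yds/\nu_i(s)$, so that $g_i'=\nu_i(g_i)$. Finally, for each $z$ fix a step length $\delta(z)\in(0,z]$ with
$$z+c(\delta(z))\le2\Lambda(z)\delta(z).\tag{7}$$

---
**Algorithm 1** Budgeted OGD

The state consists of points $\mathbf a_t^0,\dots,\mathbf a_t^m\in\mathcal W$ and numbers $x_t^1,\dots,x_t^m$. It determines
$$w_t^i=g_i(x_t^i),\quad\mathbf v_t^0=\mathbf a_t^0,\quad\mathbf v_t^i=(1-w_t^i)\mathbf v_t^{i-1}+w_t^i\mathbf a_t^i,\quad Z_t=\beta+\sum_{i=1}^m\zeta_iw_t^i.$$
Start with $x_1^i=0$ and $\mathbf a_1^i=\mathbf w_1$. For $t=1,\dots,T$:

1. Play $\mathbf w_t$ and receive $\nabla_t\in\partial f_t(\mathbf w_t)$.
2. For $0\le i\le m$, set $\mathbf a_{t+1}^i=\Pi_{\mathcal W}[\mathbf a_t^i-\eta_i\nabla_t]$, where $\Pi$ denotes projection.
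3. For $1\le i\le m$, set $b_t^i=\langle\nabla_t,\mathbf v_t^{i-1}-\mathbf a_t^i\rangle$ and $x_{t+1}^i=\Pi_{[0,U_i]}[x_t^i+b_t^i-2\zeta_i]$.
4. If $\|\mathbf v_{t+1}^m-\mathbf w_t\|\ge\delta(Z_t/4)$, move by exactly $\delta(Z_t/4)$ toward $\mathbf v_{t+1}^m$. Otherwise stay.
---

The mixture $\mathbf v_t^m$ is only a reference point. The drift in Line 3 earns a surplus of order $Z_t$ per round, and Line 4 spends it on following the reference.

**Theorem 4** Algorithm 1 with the default levels has the following guarantees.

(i) $\mathrm{Reg}(I)\le C\varepsilon(N)|I|$ whenever $|I|\ge N$.

(ii) Let $n\le N$ satisfy $\sqrt L\,S(n,N)\le n/2$, and let $P\ge0$. On every interval of length at most $(1+P)n$, the dynamic regret against comparators of path-length at most $P$ is at most
$$C\sqrt L\,(1+P)\,S(n,N).$$

Here $L=1$ if $c$ is convex, and $L=O(\log\log T)$ in general. If a single $n$ is given in advance, a choice of levels with $K=1$ achieves (i), and (ii) for that $n$, with $L=1$ for every $c$.

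**Remark:** Take $N=T$, $n=\tau$ and $P=0$, and suppose $R(T)/T$ is below a universal constant. Under static regret $O(R(T))$, Theorems 1 and 4 show that the optimal adaptive regret is $\Theta(S(\tau,T))$ when $S(\tau,T)\le\tau/2$, and $\Omega(\tau)$ otherwise. Varying $N$ gives the whole trade-off between static and adaptive regret.

### 3.4 Powers of the Distance

**Corollary 1** For $c(\delta)=\lambda\delta^p$, the functions $R$ and $S$ are as in the table. Moreover, fix $\lambda>0$ and $0\le p<1$, and let $\chi=\frac{1-p}{6-2p}$. For deterministic algorithms, as $T\to\infty$:

(i) Under static regret $O(R(T))$, the smallest $\alpha$ for which $\mathrm{Reg}(I)\le\alpha\sqrt{|I|}$ can be guaranteed on all intervals is $\Theta(T^\chi\sqrt{\log\log T})$.

(ii) With no separate requirement on static regret, the smallest $\alpha$ is $\Theta\big(T^\chi(\log\log T)^{1/(3-p)}\big)$.

(iii) For $P$ in the range of Theorem 3, static regret $O(R(T))$ forces dynamic regret $\Omega(R(T)\sqrt P)$, and one algorithm attains this for all such $P$ up to $\sqrt{\log\log T}$. An algorithm tuned to $P$ attains $O(R(T)P^{1/(3-p)})$.

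## 4 Analysis

We prove the theorems first and the lemmas afterwards. Two elementary facts are used in the lower bounds.

*One discounted step.* Let $\phi$ be odd, increasing and continuously differentiable, and let $\Phi(x)=\int_0^x\phi\ge0$. Let $x'=x+b-x/n$, where $b=\pm1$ and $|x|\le n/4$. Then $x'-x$ has the sign of $b$ and length in $[\frac34,\frac54]$. If $\phi'\ge\Gamma\ge0$ between $x$ and $x'$, Taylor's theorem gives
$$b\big(\phi(x')-\phi(x)\big)\ge\frac{3\Gamma}4,\qquad b\phi(x)\le\Phi(x')-\Phi(x)+\frac{x\phi(x)}n-\frac\Gamma4.\tag{8}$$

*Discounted sums.* Let $n$ be a positive integer. If the sums of $r_1,\dots,r_m$ over all intervals of length at most $n$ are at most $M\ge0$, then
$$\sum_{t=1}^m(1-1/n)^{m-t}r_t\le2M.\tag{9}$$
Indeed, the left side is the expected sum of the last $\min\{J,m\}$ terms, where $J\geq 1$ is geometric with mean $n$, and $\mathbb E\lceil J/n\rceil\le2$.

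### 4.1 Proof of Theorem 1

In this proof, let $\beta=a\varepsilon(N)$, $X=16B$, $\gamma=X/\tau$ and
$$A(\zeta)=\int_0^1\frac{dy}{V(\varepsilon(N)+\zeta y)}.$$
A single round shows that $B\ge1/2$. Since $\beta\ge\varepsilon(T)$, we have $1/V(\beta)\le\beta T$. We may assume $\gamma\le1/120$, as otherwise $B\ge\tau/1920$.

It suffices to prove
$$B\ge\frac{A(\gamma)}{18\cdot64^3a^2}.\tag{10}$$
To see this, write $S=S(\tau,N)$. If $\gamma>S/\tau$, then $B>S/16$. Otherwise $A(\gamma)\ge A(S/\tau)\ge S/20$, by Lemma 1(iii) and $S/\tau\ge\varepsilon(\tau)$.

If $B>\beta T$, then $B\ge1/V(\beta)\ge A(\gamma)/a^2$, and (10) holds. So assume $B\le\beta T$.

**The target.** Let $z(y)=64\beta+4\gamma|y|$, and let $\phi:\mathbb R\to\mathbb R$ be the inverse of $y\mapsto\int_0^yds/(8V(z(s)))$. Thus $\phi$ is odd and $\phi'=8V(z(\phi))$. If $\phi(X+1)>1/8$, then
$$18B\ge X+1>\int_0^{1/8}\frac{dy}{8V(64\beta+4\gamma y)}\ge\frac{A(\gamma)}{64^3a^2},$$
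which is (10). We now suppose $\phi(X+1)\le1/8$ and derive a contradiction.

Run (4) with
$$x_1=0,\qquad x_{t+1}=\rho x_t+b_t,\qquad\rho=1-1/\tau,\qquad y_t=\phi(x_t).$$
Let $E$ be the event that $|x_{t+1}|>X$ for some $t\le T$. Let $m$ be the first such $t$, with $m=T$ outside $E$. After round $m$, play zero losses. For $t\le m+1$ we have $|x_t|\le X+1$, so $|y_t|\le1/8$ and $z_t:=z(y_t)\in[\beta,1]$.

The function $x\mapsto\log z(\phi(x))$ is $32\gamma$-Lipschitz. Hence $\phi'$ changes by a factor of at most $e^{80\gamma}\le2$ during one step, and
$$4V(z_t)\le\phi'\le16V(z_t)\quad\text{between }x_t\text{ and }x_{t+1}.$$
It follows that $|z_{t+1}-z_t|\le80\gamma V(z_t)\le V(z_t)$. By (8), Lemma 2 applies on $[1,m]$, and
$$b_ty_t\le\Phi(x_{t+1})-\Phi(x_t)+\gamma|y_t|-V(z_t).\tag{11}$$

**Large deviations cause adaptive regret.** On $E$, take $u=\mathrm{sign}(x_{m+1})/2$. From (11), $b_ty_t\le\Phi(x_{t+1})-\rho\Phi(x_t)+\gamma/8$. Therefore
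$$\sum_{t=1}^m\rho^{m-t}b_ty_t\le\Phi(x_{m+1})+\frac X8\le\frac{|x_{m+1}|}4.$$
By (5),
$$\sum_{t=1}^m\rho^{m-t}r_t(u)\ge\frac{|x_{m+1}|}2-\frac{|x_{m+1}|}4>4B.$$
So (9) gives $\mathrm{AReg}(\tau)>2B$ on $E$. Markov's inequality yields $\Pr(E)\le1/2$, and thus $\mathbb E\,m\ge T/2$.

**Small deviations cause static regret.** By (5), (11) and Lemma 2,
$$\sum_{t=1}^mr_t(0)\ge\sum_{t=1}^m\Big(\frac{z_t}4-\gamma|y_t|\Big)-\Phi(x_{m+1})-\frac{z_m^2}{2V(z_m)}\ge16\beta m-\frac{18B}8-\frac1{2V(\beta)}.$$
The right side is at least $16\beta m-3\beta T$, and later rounds contribute nonnegative regret. The expected static regret is therefore at least $5\beta T$, a contradiction. ∎

### 4.2 Proof of Theorem 2

Put $z=16\beta$, $V=V(z)$ and $\Lambda=\Lambda(z)$. Let $k$ be the largest integer with $k^{5k}\le1/\beta$. For small $\beta_0$, the integer $k$ exceeds any given constant and $\log k\ge\frac12\log\log(1/\beta)$. Set
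$$h^2=\frac{\Lambda\log k}{2560}.$$
Since $\Lambda\ge\Lambda(\beta)/16$, it suffices to derive a contradiction from $\alpha\le h/4$.

**The target.** For $i=1,\dots,k$, define
$$n_i=\lceil\Lambda\rceil k^{4i-2},\quad m_i=k^2n_i,\quad X_i=2h\sqrt{n_i},\quad\gamma_i=\frac{X_i}{n_i},\quad\theta_i=\frac{320\gamma_i}\Lambda.$$
Then $\theta_iX_i=\frac12\log k$. Also $\gamma_i\le\sqrt{\log k}/k$, so $\gamma_i\le1/4$ and $\theta_i\le1/2$. Since $\beta\ge\varepsilon(T)$, we have $T\ge\Lambda(\beta)/\beta^2\ge m_k$.

Scale $i$ maintains $x_1^i=0$ and $x_{t+1}^i=(1-1/n_i)x_t^i+b_t$. Let
$$\phi_i(x)=\frac{8V}{k\theta_i}\sinh(\theta_ix),\qquad\Gamma_t^i=\phi_i'(x_t^i).$$

Cut $[1,T]$ into *$i$-blocks* of $m_i$ rounds, the last possibly shorter. These partitions are nested. Going through $i=k,\dots,1$, declare scale $i$ *active* for a whole $i$-block if, in the block's first round, the sum of $\Gamma^j_t$ over active $j>i$ is below $16V$. Run (4) with
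$$y_t=\sum_{i\text{ active}}\phi_i(x_t^i),\qquad\text{and let}\quad\Gamma_t=\sum_{i\text{ active}}\Gamma_t^i.$$

**The total slope stays of order $V$.** We claim that
$$\Big|\sum_{t\in I}b_t\Big|\le h\sqrt{|I|}\quad\text{whenever }|I|\le n_k,\tag{12}$$
$$|x_t^i|\le X_i,\qquad8V\le\Gamma_t\le40V.\tag{13}$$
Suppose (12) holds for all intervals ending before round $s$. We prove (13) for $t\le s$, and then (12) for intervals ending at $s$.

Applying (9) to $\pm b_t$ gives $|x_t^i|\le X_i$. Hence $8V/k\le\Gamma_t^i\le8V$. If $t_0\le t\le s$ lie in the same $i$-block and $j>i$, then $m_i\le n_j/k^2$, so
$$|x_t^j-x_{t_0}^j|\le h\sqrt{m_i}+m_i\gamma_j\le X_j/k.$$
As $\log\cosh$ is $1$-Lipschitz, $\Gamma_t^j$ and $\Gamma_{t_0}^j$ differ by a factor of at most $2$.

If all scales are active, then $\Gamma_t\ge k\cdot8V/k=8V$. If scale $i$ is inactive, the active scales above it contributed at least $16V$ at the start of its block, and still contribute at least $8V$. For the upper bound, let $i$ be the smallest active scale. The active scales above it contribute at most $32V$, and it adds at most $8V$. This proves (13).

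Next, $|y_t|\le\Gamma_tX_k\le80Vh\sqrt{n_k}$, and $Vn_k\le2zk^{4k}\le32k^{-k}\le1/320$. For an interval $I$ ending at $s$ with $|I|\le n_k$, equation (5) gives
$$\alpha\sqrt{|I|}\ge\mathrm{Reg}(I)\ge\frac12\Big|\sum_{t\in I}b_t\Big|-\frac h4\sqrt{|I|}.$$
Since $\alpha\le h/4$, this proves (12) and closes the induction. By (9), $|x_{T+1}^i|\le X_i$ as well.

**Static regret.** During one step, $\phi_i'\ge\Gamma_t^i/2$. Moreover,
$$\frac{x_t^i\phi_i(x_t^i)}{n_i}\le\frac{\gamma_i\Gamma_t^i}{\theta_i}=\frac{\Lambda\Gamma_t^i}{320}.$$
Sum (8) over the active scales and use (13). Inside each $1$-block the active set is fixed, so $b_t(y_{t+1}-y_t)\ge3V$ there. In every round,
$$b_ty_t\le\sum_{i\text{ active}}\big(\Phi_i(x_{t+1}^i)-\Phi_i(x_t^i)\big)+\frac z8-V.$$

On $[-X_i,X_i]$ we have $0\le\Phi_i\le8V/\theta_i^2\le zn_i$. There are at most $2T/m_i$ blocks at scale $i$, so all the potential differences sum to at most $2zT/k$. Applying Lemma 2 with $z_t=z$ on each $1$-block, we get
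$$\sum_{t=1}^Tr_t(0)\ge\frac{zT}4-\frac{Tz\Lambda}{m_1}-\frac{zT}8-\frac{2zT}k\ge zT\Big(\frac18-\frac1{k^4}-\frac2k\Big)>\beta T.$$
This contradicts the static guarantee. ∎

### 4.3 Proof of Theorem 3

Fix $z>0$ and an integer $X\ge1$, and write $V=V(z)$ and $\Lambda=\Lambda(z)$. An *epoch* runs (4) with $y_t=2Vx_t$, where $x_t$ is the sum of the earlier bits in the epoch. It is *complete* once this sum reaches $\pm X$.

If an epoch has $n$ rounds and final sum $x$, then $\sum b_ty_t=V(x^2-n)$. By (5) and Lemma 2, its regret against $u$ is at least
$$ux-Vx^2+\max\Big\{0,\ \frac{zn}4-\frac{z\Lambda}2\Big\}.\tag{14}$$
In particular, if $VX\le1/4$, a complete epoch has regret at least $X/4$ against $u=\mathrm{sign}(x)/2$.

(i) Take $z=\varepsilon(T)$, so that $V=1/R(T)$, and take $X=\lfloor R(T)/4\rfloor\ge R(T)/8$. Play one epoch, followed by zero losses. If the epoch completes, the regret is at least $R(T)/32$. Otherwise (14) with $u=0$ gives at least $R(T)(\frac14-\frac{z^2}2-\frac1{16})\ge R(T)/8$.

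(ii) Take $z=16a\varepsilon(T)$. Then
$$\frac{R(T)^2}{16aT}\le\Lambda\le\frac{16aR(T)^2}T,\qquad zVT\le(16a)^3.$$
Let $X=\lfloor\sqrt{\Lambda T/(32P)}\rfloor$. The upper bound on $P$ gives $X\ge\Lambda$, and the lower bound gives $VX\le1/4$.

Play epochs one after another, and let $m$ be their number, counting an incomplete last one. Since $z\Lambda=V\Lambda^2\le VX^2$, summing (14) with $u=0$ yields
$$\frac{zT}{16}\ge\mathrm{Reg}([1,T])\ge\frac{zT}4-2mVX^2.$$
Hence $m\ge3\Lambda T/(32X^2)\ge3P$, and the first $P$ epochs are complete.

Replace all losses after these epochs by zero. In each of them use the better endpoint of the diameter as the comparator, and keep the last one afterwards. The path-length is at most $P$, and the dynamic regret is at least
$$\frac{PX}4\ge\frac18\sqrt{\frac{\Lambda TP}{32}}\ge\frac{R(T)}{200}\sqrt{\frac Pa}.\qquad∎$$

### 4.4 Proof of Theorem 4

Since $\omega\ge1$ and $\int_0^1\omega\le2$, we have
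$$\frac1{V(\beta+\zeta)}\le H(\zeta)\le\frac2{V(\beta)},\qquad\Lambda(Z)\le4\zeta H(\zeta)\ \text{ for }\beta\le Z\le\zeta.\tag{15}$$
The last inequality follows from $\zeta H(\zeta)\ge\int_0^Zds/V(\beta+s)\ge Z/V(2Z)$.

We need three lemmas. They say that each level reacts quickly, that the reference moves slowly, and that following it is affordable.

**Lemma 3** $U_i\le33H_i/\kappa$ for $1\le i\le m$.

**Lemma 4** Let $\mu_t=\eta_0+\sum_{i=1}^m\big(|w_{t+1}^i-w_t^i|+w_t^i\eta_i\big)$. Then
$$\max\big\{\|\mathbf v_{t+1}^m-\mathbf v_t^m\|,\ |Z_{t+1}-Z_t|\big\}\le\mu_t\le V(Z_t/4)/6.$$

**Lemma 5** For every interval $I$,
$$\sum_{t\in I}\big(\|\mathbf w_t-\mathbf v_t^m\|+c_t\big)\le\sum_{t\in I}Z_t+\frac4{V(1)}.$$

**One level.** Extend $g_i$ by $0$ to the left of $[0,U_i]$ and by $1$ to the right. For $u\in\{0,1\}$, the function $F(x)=\int_0^x(g_i-u)$ is convex and $1$-Lipschitz, and projecting $x$ onto $[0,U_i]$ does not increase it. With $d=b_t^i-2\zeta_i\in[-2,2]$,
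$$F(x_{t+1}^i)-F(x_t^i)\le(w_{t+1}^i-u)d\le(w_t^i-u)d+2|w_{t+1}^i-w_t^i|.$$
Summing over $I$ gives
$$\sum_{t\in I}(u-w_t^i)b_t^i\le U_i+2\sum_{t\in I}\Big(\zeta_i(u-w_t^i)+|w_{t+1}^i-w_t^i|\Big).\tag{16}$$

**All levels.** Fix $0\le k\le m$. For $i\ge1$,
$$\langle\nabla_t,\mathbf v_t^i-\mathbf v_t^{i-1}\rangle=-w_t^ib_t^i,\qquad\langle\nabla_t,\mathbf v_t^i-\mathbf a_t^i\rangle=(1-w_t^i)b_t^i.$$
Apply (16) with $u=0$ to all $i>k$, and with $u=1$ to $i=k$ if $k\ge1$. Because the levels at least double, $\sum_{i\ge\max(k,1)}\zeta_iw_t^i\ge Z_t-\zeta_k$. Lemma 4 gives $2\mu_t\le Z_t$. With Lemma 3, we obtain
$$\sum_{t\in I}\langle\nabla_t,\mathbf v_t^m-\mathbf a_t^k\rangle\le\frac{66H_k}\kappa+4\zeta_k|I|-\sum_{t\in I}Z_t.\tag{17}$$

The standard bound for OGD with a constant step size (Zinkevich, 2003; Zhang et al., 2022) is
$$\sum_{t\in I}\langle\nabla_t,\mathbf a_t^k-\mathbf u_t\rangle\le\frac{1+2P}{2\eta_k}+\frac{\eta_k|I|}2.$$
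Add this inequality, (17) and Lemma 5. The terms $\sum Z_t$ cancel. By (15), $\eta_k\le\zeta_k$ and $1/V(1)\le H_k$. Convexity of the losses then bounds the dynamic regret on $I$ by
$$\frac{(71+P)H_k}\kappa+5\zeta_k|I|\qquad\text{for every }0\le k\le m.\tag{18}$$

**Choosing the level.** Part (i) is the case $k=0$, since $H_0\le2/V(\beta)=2\beta N$.

For part (ii), write $S=S(n,N)$ and let $\zeta=\sqrt L\,S/n\in[\varepsilon(n),1/2]$. Split the integral for $\zeta H(\zeta)$ at $s=\varepsilon(n)$. Lemma 1(iii) gives
$$\zeta H(\zeta)\le\frac{4LS^2}n+\frac{2\zeta}{V(\varepsilon(n))}.$$
Since $1/V(\varepsilon(n))=R(n)\le S$, we get $H(\zeta)\le6\sqrt L\,S$. The largest $k$ with $\zeta_k\le\zeta$ has $H_k\le2H(\zeta)$, and (18) proves (ii).

If $n$ is given in advance, take $K=1$, so that $L=1$. Use the levels $\{\beta,\zeta\}$ if $H(\zeta)\le H(\beta)/2$, and the single level $\beta$ otherwise. In both cases some $k$ has $\zeta_k\le\zeta$ and $H_k\le2H(\zeta)$, which is all that we used. ∎

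### 4.5 Proof of Corollary 1

For $p\le1$, the infimum in (3) is attained at $\delta=z$, so $\Lambda(z)=1+\lambda z^{p-1}$. For $p>1$, the choice $\delta=\min\{z,(z/\lambda)^{1/p}\}$ is optimal within a factor of $2$, so $\Lambda(z)=\Theta(1+\lambda^{1/p}z^{1-1/p})$.

Solving $R^2=n\Lambda(R/n)$ gives the static rates in the table. In (2), the term $\sqrt n$ contributes equally at all scales. The term containing $\lambda$ gives a geometric series, dominated by the first scale if $p>1$ and by the last if $p<1$. This gives the adaptive rates.

Now fix $\lambda>0$ and $p<1$. Then $R(n)=\Theta(n^{1/2+\chi})$ and $S(n,N)=\Theta(N^\chi\sqrt n)$ for $1\le n\le N$. Each round contributes at most $1+\lambda$ to the regret. So the bound of Theorem 4(ii) holds, with a constant depending on $\lambda$, even when $\sqrt L\,S(n,N)>n/2$.

(i) Use Theorem 4 with $N=T$, and Theorem 2 with $\beta$ a constant multiple of $\varepsilon(T)$.

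(ii) Use Theorem 4 with $N=T/L$. Its two parts together give $\alpha=O(\sqrt L\,N^\chi)=O(T^\chi L^{1/(3-p)})$.

For the lower bound we may assume $\alpha\le T^{1/4}$. Theorem 2 with $\beta=\max\{\alpha/\sqrt T,\varepsilon(T)\}$ gives $\alpha^2=\Omega(\Lambda(\beta)\log\log T)$. If $\beta=\varepsilon(T)$, then $\alpha^2\le\beta^2T=\Lambda(\beta)$, which is impossible for large $T$. Hence $\alpha^2=\Omega\big((\alpha/\sqrt T)^{p-1}\log\log T\big)$, which rearranges to the claim.

(iii) The lower bound is Theorem 3(ii). The two upper bounds follow from Theorem 4 with $n=T/(1+P)$, taking $N=T$ for the first, and $N=n$ with $K=1$ for the second. ∎

### 4.6 Proof of Lemma 1

(i) We have $V(z)=\sup_{0<\delta\le z}z\delta/(z+c(\delta))$, which is positive, nondecreasing and at most $z$. For $\delta\le az$,
$$\frac{az\delta}{az+c(\delta)}\le a^2\,\frac{z(\delta/a)}{z+c(\delta/a)}.$$
Hence $V(z)\le V(az)\le a^2V(z)$. Continuity and the bounds on $\Lambda$ follow.

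(ii) Multiplying $z$ by $a\ge1$ multiplies $zV(z)$ by a factor in $[a,a^3]$.

(iii) Let $J=\lfloor\log_2(N/n)\rfloor$ and $\varepsilon_j=\varepsilon(2^jn)$, so that $S(n,N)^2/n=\sum_{j=0}^J\Lambda(\varepsilon_j)$. Split $[0,\varepsilon_0]$ into the pieces $[\varepsilon_{j+1},\varepsilon_j]$ for $j<J$, and $[0,\varepsilon_J]$.

By (ii), piece $j$ has length between $\varepsilon_j/5$ and $\varepsilon_j$, and on it $\varepsilon(N)+s\in[\varepsilon_j/2,2\varepsilon_j]$. Its contribution to the integral therefore lies between $\Lambda(\varepsilon_j)/20$ and $4\Lambda(\varepsilon_j)$. ∎

### 4.7 Proof of Lemma 2

Define the potential $\Psi(z,e)=\Lambda(z)\min\{e,z\}$. Fix $t<s$, and write $z=z_t$ and $\delta=\|\mathbf w_{t+1}-\mathbf w_t\|$.

By (4), $|y_{t+1}-\xi_t|\ge e_t+2V(z)$. Thus $e_{t+1}\ge e_t+2V(z)-\delta$, and so
$$\min\{e_{t+1},z\}\ge\min\{e_t+2V(z),z\}-\min\{\delta,z\}.$$
By (3), $\Lambda(z)\min\{\delta,z\}\le z+c_t$.

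If $e_t+2V(z)\le z$, these inequalities give $\Psi(z,e_{t+1})-\Psi(z,e_t)\ge z-c_t$. Otherwise the difference is at least $-z-c_t$. In both cases,
$$\Psi(z,e_{t+1})-\Psi(z,e_t)\ge z-c_t-2e_t-4V(z).$$

Next, changing $z$ to $z'$ multiplies $\Psi$ by at least $(z'/z)^2$ if $z'<z$, and by at least $z/z'$ if $z'>z$. Both factors are at least $1-2|z'-z|/z$. Since $|z_{t+1}-z|\le V(z)$, we get
$$\Psi(z_{t+1},e_{t+1})\ge\Psi(z,e_{t+1})-2e_{t+1}.$$

Summing over $r\le t<s$,
$$\sum_{t=r}^{s-1}z_t\le\Psi(z_s,e_s)+4\sum_{t=r}^s\big(e_t+c_t+V(z_t)\big).$$
Both $z_s$ and $\Psi(z_s,e_s)$ are at most $z_s\Lambda(z_s)$, and the lemma follows. ∎

### 4.8 Proof of Lemma 3

Write $\zeta=\zeta_i$ and $\pi(Z)=Z/\zeta+1/K$. From (6),
$$\kappa U_i\le H_i+\frac1\zeta\int_0^\zeta M(q)\,dq,\qquad M(q)=\max_{\max(\beta,q)\le Z\le\zeta}\frac{\Lambda(Z)}{q+Z\pi(Z)}.$$

**Nonconvex costs.** On $[Z,2Z]$, both $V(s)$ and $q+s\pi(s)$ are at most $4$ times their values at $Z$. Hence
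$$M(q)\le16\int_{\max(\beta,q)}^{2\zeta}\frac{ds}{V(s)(q+s\pi(s))}.$$
Integrating first over $q\in[0,s]$,
$$\int_0^\zeta M(q)\,dq\le16\int_\beta^{2\zeta}\frac{\log(1+1/\pi(s))}{V(s)}\,ds\le32\zeta H_i.$$
The last step substitutes $s=\beta+2\zeta y$. Then $\pi(s)\ge\max\{y,1/K\}$, so the logarithm is at most $\omega(y)$.

**Convex costs.** Here $c(\theta z)/z$ is nondecreasing in $z$. So $\Lambda(z)=\inf_{0<\theta\le1}(1+c(\theta z)/z)/\theta$ is nondecreasing.

Let $s=\max\{\beta,\sqrt{q\zeta}\}$. For $Z\ge s$, the ratio defining $M(q)$ is at most $\zeta/(ZV(Z))\le\zeta/(sV(s))$. An admissible $Z<s$ exists only if $s^2=q\zeta$, and then the ratio is at most $\Lambda(s)/q=\zeta/(sV(s))$. Splitting the integral at $q=\beta^2/\zeta$ and using (15),
$$\int_0^\zeta M(q)\,dq\le\Lambda(\beta)+2\int_\beta^\zeta\frac{ds}{V(s)}\le6\zeta H_i.\qquad∎$$

### 4.9 Proof of Lemma 4

The bound $|Z_{t+1}-Z_t|\le\mu_t$ is immediate. The bound on the reference follows by iterating
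$$\|\mathbf v_{t+1}^i-\mathbf v_t^i\|\le\|\mathbf v_{t+1}^{i-1}-\mathbf v_t^{i-1}\|+w_t^i\eta_i+|w_{t+1}^i-w_t^i|.$$

To bound $\mu_t$, let $y_i=\max\{w_t^i,w_{t+1}^i\}$ and $Z=\beta+\sum_i\zeta_iy_i$. Since $x^i_t$ moves by at most $2$, we have $|w_{t+1}^i-w_t^i|\le2\nu_i(y_i)$. By (6) and the last part of (15), $y\eta_i\le4\nu_i(y)$ for all $y\in[0,1]$. Therefore
$$\mu_t\le6\Big(\eta_0+\sum_{i=1}^m\nu_i(y_i)\Big).$$

For the levels $i\ge1$ with $\zeta_i\ge Z$, the value $Z$ is admissible in (6). Their three shares sum to at most $1$, $2$ and $1$, so these levels contribute at most $4\kappa V(Z)$ to the parenthesis.

Every other level, including level $0$, contributes at most $\eta_i$. These step sizes at least double from level to level, and by (15) the largest is at most $\kappa V(2Z)$. Together they contribute at most $8\kappa V(Z)$.

Thus $\mu_t\le72\kappa V(Z)\le Z/2$. Since $Z\le Z_t+\mu_t$, we get $Z\le2Z_t$, and
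$$\mu_t\le72\cdot64\,\kappa\,V(Z_t/4)\le V(Z_t/4)/6.\qquad∎$$

### 4.10 Proof of Lemma 5

Write $z_t=Z_t/4\le1$, $V_t=V(z_t)$, $\Lambda_t=\Lambda(z_t)$ and $d_t=\|\mathbf w_t-\mathbf v_t^m\|$. Let $\delta_t\in\{0,\delta(z_t)\}$ be the distance moved. By (7) and Lemma 4,
$$\delta(z_t)\ge\frac{V_t}2,\qquad c_t\le2\Lambda_t\delta_t,\qquad d_{t+1}\le d_t+\frac{V_t}6-\delta_t,\qquad|z_{t+1}-z_t|\le\frac{V_t}6.$$

We first show $d_t\le2z_t$ by induction from $d_1=0$. After a move, $d_{t+1}\le2z_t-V_t/3\le2z_{t+1}$. Without a move, $d_{t+1}<\delta(z_t)\le z_t\le2z_{t+1}$.

Next, $\Lambda_{t+1}-\Lambda_t\le\Lambda_t|z_{t+1}-z_t|/\min\{z_t,z_{t+1}\}$ and $d_{t+1}\le\frac73\min\{z_t,z_{t+1}\}$. Hence $d_{t+1}(\Lambda_{t+1}-\Lambda_t)\le\frac7{18}z_t$, and
$$c_t\le2\Lambda_t(d_t-d_{t+1})+\frac{z_t}3\le2(\Lambda_td_t-\Lambda_{t+1}d_{t+1})+2z_t.$$

Summing over $I=[r,s]$ gives $\sum_{t\in I}(d_t+c_t)\le4\sum_{t\in I}z_t+4z_r\Lambda_r$. Finally, $z_r\Lambda_r=z_r^2/V(z_r)\le1/V(1)$. ∎

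## 5 Conclusion and Future Work

For every nondecreasing switching cost, the trade-off between static and adaptive regret is given by the sum (2) over scales. A linear cost makes all scales contribute equally, which explains the $\sqrt{\log T}$ factor of Zhang et al. (2022). For higher powers the shortest scale dominates the switching term, and for lower powers the longest one does.

Three questions remain. For a general nonconvex cost, we locate the price of serving all lengths at once only between $1$ and $\sqrt{\log\log T}$, although the upper end is attained by every power below one. Our dynamic regret bounds for those powers also differ by $\sqrt{\log\log T}$. Finally, randomization against an oblivious adversary changes the rates for nonconvex costs, and we do not know whether a formula like (2) holds in that model.
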